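# The exact risk of linear regression on a sparsified or compressed, nearly isotropic Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each row of an $n\times p$ Gaussian design is sparsified or compressed separately, by a rule that may depend on the row and its response. The covariance is an unknown correlation matrix within $\delta$ of the identity. We find the minimax regression risk, optimized over both the rule and the estimator, up to a factor $1+o(1)$. The signal bound, the noise level and the budget per entry are fixed, while $p\to\infty$, $n/p\to\infty$, $\log n=o(p)$ and $\delta\to0$. One formula covers budgets on retained entries, on linear measurements and on bits. The budget enters only through the fraction of a row's variance that can be reconstructed. In this regime, random sparsification is optimal among adaptive linear sketches of each row. Keeping the largest entries is not the best sparsifier at density $1/2$, but it becomes optimal as the density then tends to zero.

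## 1 Notation

The rows $x_1,\dots,x_n$ of $\mathbf X$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, and $Y_i=x_i^T\beta^*+\epsilon_i$ with independent $N(0,\sigma^2)$ noise. Both $\beta^*$ and $\Sigma$ are unknown, and they range over

$$\Theta=\{\|\beta^*\|\le B,\quad \operatorname{diag}(\Sigma)=I,\quad \|\Sigma-I\|\le\delta\},\qquad 0\le\delta<1. \tag{1}$$

Our starting point is the note [S], which keeps each entry of $\mathbf X$ with probability $\theta$ and bounds the error of least squares on the result. Its last bound (Theorem 8) has a term of order $p\log p/n$ and a squared bias of order $(1-\theta)^2\delta^2B^2$. We ask for the best risk available at a given budget, over all ways of reducing the rows and all estimators.

An *encoder* is a possibly randomized map from one observation $(x,Y)$ to a message $M$. The response $Y$ is always included in $M$ for free. We consider four families of encoders.

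- $\mathcal L_\theta$: report at most $\theta p$ linear measurements of $x$, each chosen using $Y$ and the earlier answers. This includes sketching and adaptive reading of entries.
- $\mathcal S_\theta$: inspect all of $(x,Y)$, keep at most $\theta p$ entries of $x$, and set the others to zero.
- $\mathcal B_R$: report any function of $(x,Y)$ that takes at most $2^{Rp}$ values.
- $\mathcal V$: pass every entry independently through one fixed scalar channel $X\mapsto V$. Random zeroing, thresholding and rounding are examples.

A scheme chooses $n$ encoders from a family $\mathcal E$. The choice may be random and correlated across rows, but it is independent of the data and known to the estimator. Let $\mathcal R(\mathcal E)$ be the infimum of $\sup_\Theta\mathbb E\|\widehat\beta-\beta^*\|^2$ over schemes and estimators.

**Assumption:** Throughout, $\sigma,B,R>0$ and $\theta\in(0,1)$ are fixed, $p\to\infty$ and $n/p\to\infty$. Logarithms are natural, and $K,c$ are positive constants that do not depend on $n$ or $p$.

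Put $s_\rho^2=\sigma^2+(1-\rho)B^2$ and $\omega=p/(n\delta^2)\in(0,\infty]$, and define

$$\Psi(n,\rho)=\frac{p\,s_\rho^2}{n\rho}+\frac{(1-\rho)^2B^2\delta^2}{1+n\rho^2\delta^2/p}
=\frac pn\left(\frac{s_\rho^2}{\rho}+\frac{(1-\rho)^2B^2}{\rho^2+\omega}\right). \tag{2}$$

Our main result, Theorem 12, says that $\mathcal R(\mathcal E)\sim\Psi(n,\rho)$ when $\delta\to0$ and $\log n=o(p)$, with the following values of $\rho$. Here $X\sim N(0,1)$.

| Family | $\rho$ |
|---|---|
| $\mathcal L_\theta$ | $\theta$ |
| $\mathcal S_\theta$ | $\rho_*(\theta)$ |
| $\mathcal B_R$ | $1-4^{-R}$ |
| $\mathcal V$ | $\rho_V=\mathbb E[\mathbb E[X\mid V]^2]$, assumed positive |

The constant for sparsifiers is

$$\rho_*(\theta)=1-\inf\left\{\mathbb E[(1-S)(X-U)^2]:\ \mathbb ES\le\theta,\ \ I(X;S,U)\le H(S)\right\}. \tag{3}$$

The infimum runs over joint laws of $X\sim N(0,1)$, $S\in\{0,1\}$ and $U\in\mathbb R$. The symbols $I(\cdot\,;\cdot)$ and $H$ denote mutual information and entropy.

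For masks independent of the data, rates up to constants were studied by Loh and Wainwright (2012) and Wang et al. (2019), and matching bounds were obtained by Risebrow and Berrett (2026). Bounds up to constants are also known for adaptive reading of entries (Hazan and Koren 2012), and for bit budgets with a known design (Duchi et al. 2014). Particular compression schemes are known to act like Gaussian noise: see Kipnis and Reeves (2021) for spherical codes, and Verchand and Montanari (2024) for imputation in logistic regression. Zhu and Lafferty (2014) found an exact storage–risk curve for normal means, where one encoder sees all the data.

To our knowledge, no exact constant was known for regression with arbitrary row encoders. The main step here is the lower bound of Sections 4 and 5, which assumes nothing about the structure of the encoder.

## 2 Decomposition

We begin with the upper bound for a scalar channel. Choose a bounded function $W$ of $V$ with

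$$\mathbb EW=0,\qquad \mathbb EW^2=\mathbb E[XW]=\rho>0. \tag{4}$$

By clipping, centering and rescaling $\mathbb E[X\mid V]$, we can make $\rho$ as close to $\rho_V$ as we like. Let $\mathbf W$ be the resulting $n\times p$ matrix, let $w$ be a generic row of it, and put $\widehat C=\mathbf W^T\mathbf W/n$ and $C=\mathbb E\widehat C$.

Write $\Gamma=\Sigma-I$, and let $c_k$ be the normalized Hermite coefficients of $\mathbb E[W\mid X]$. For $j\ne l$,

$$C_{jl}=g(\Gamma_{jl}),\qquad g(r)=\sum_{k\ge1}c_k^2r^k,\qquad c_1=\rho,\qquad \sum_k c_k^2\le\rho. \tag{5}$$

Since $g'(0)=\rho^2$, there is a function $\psi$ on $\mathbb R$, with bounded second derivative, that inverts $g$ near zero. We assume $\delta\to0$ in Sections 2 and 3, so eventually $\psi(C_{jl})=\Gamma_{jl}$. Set $\widehat\Gamma_{jl}=\psi(\widehat C_{jl})$ off the diagonal and $\widehat\Gamma_{jj}=0$. Such inversion is standard for one-bit data (see eg Dirksen, Maly and Rauhut 2022).

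The estimator $\widehat\beta$ is the projection onto the ball of radius $B$ of

$$\bar\beta=(I+\kappa\widehat\Gamma)^{-1}\frac{\mathbf W^TY}{n\rho},\qquad \kappa=\rho+\frac{(1-\rho)\rho^2}{\rho^2+\omega}. \tag{6}$$

We take $\bar\beta=0$ if the matrix is singular.

N.B. For random zeroing, apart from clipping and the treatment of the diagonal, $\kappa=\rho$ gives the unnormalized estimator of [S, Section 7]. The value $\kappa=1$ gives the correction used by Loh and Wainwright.

Let $D=\operatorname{offdiag}(\widehat C-C)$, and define $T$ by $\widehat\Gamma=\Gamma+D/\rho^2+T$. Then

$$(I+\kappa\widehat\Gamma)(\bar\beta-\beta^*)=(1-\kappa)\Gamma\beta^*+N-\kappa T\beta^*, \tag{7}$$

where

$$N=\frac{\mathbf W^TY}{n\rho}-\Sigma\beta^*-\frac{\kappa}{\rho^2}D\beta^*.$$

The three terms on the right of (7) are a bias, a centered fluctuation and a remainder.

## 3 Bias and Variance

The squared bias is at most $(1-\kappa)^2\delta^2B^2$. For the other terms we first record some moments.

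**Lemma 1.** *We have $\mathbb E[wY]=\rho\Sigma\beta^*$ and $\|C-\rho I\|\le\delta$. If $h(V)$ is bounded and centered, then for every $a\in\mathbb R^p$,*

$$\mathbb E\exp\Big(\sum_ja_jh(V_j)\Big)\le\exp(\|a\|^2\|h\|_\infty^2).$$

*Proof.* The first claim follows from $\mathbb E[Y\mid x_j]=(\Sigma\beta^*)_jx_j$. The second follows from (5) and the bound $\|\Gamma^{\circ k}\|\le\|\Gamma\|^k$ for Hadamard powers.

For the third we use Theorem 1 of Chen, Dafnis and Paouris (2015). It implies that a centered Gaussian vector with unit variances and covariance at most $2I$ satisfies $\mathbb E\prod_jf_j(x_j)\le\prod_j(\mathbb Ef_j(x_j)^2)^{1/2}$ for nonnegative $f_j$. Take $f_j(x_j)=\mathbb E[e^{a_jh(V_j)}\mid x_j]$, and apply Jensen's inequality and Hoeffding's lemma. □

**Lemma 2.** *Uniformly over $\Theta$, $\mathbb E\|T\|_F^2=o(p/n)$.*

*Proof.* Since $\psi'(C_{jl})=\rho^{-2}+O(|\Gamma_{jl}|)$, Taylor's theorem gives $|T_{jl}|\le K(|\Gamma_{jl}||D_{jl}|+D_{jl}^2)$. Each $D_{jl}$ averages $n$ independent, bounded, centered variables. As $\|\Gamma\|_F^2\le p\delta^2$, we get $\mathbb E\|T\|_F^2\le K(\delta^2p/n+p^2/n^2)$. □

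**Lemma 3.** *We have $\mathbb EN=0$ and, uniformly over $\Theta$,*

$$\mathbb E\|N\|^2\le\frac pn\left(\frac{s_\rho^2}{\rho}+\frac{(\kappa-\rho)^2B^2}{\rho^2}+o(1)\right). \tag{8}$$

*Proof.* Let $\lambda=\kappa/\rho$ and $A=Y-\lambda w^T\beta^*$. By Lemma 1, $N$ is the centered average of $n$ independent copies of

$$\rho^{-1}(Aw+\lambda\, w\circ w\circ\beta^*).$$

The second summand has bounded norm. Lemma 1 also gives $\mathbb EA^4=O(1)$ and, with $h=W^2-\rho$, $\mathbb E(\|w\|^2-\rho p)^2=O(p)$. Hence $\mathbb E\|Aw\|^2=\rho p\,\mathbb EA^2+O(\sqrt p)$. Finally,

$$\mathbb EA^2=\sigma^2+(1-2\lambda\rho+\lambda^2\rho)\|\beta^*\|^2+O(\delta)\le s_\rho^2+\rho(\lambda-1)^2B^2+o(1).\qquad\square$$

### 3.1 Combining the bounds

**Theorem 4.** *If $\delta\to0$ and $\rho_V>0$, then $\mathcal R(\mathcal V)\le(1+o(1))\Psi(n,\rho_V)$.*

*Proof.* Fix $\gamma\in(0,1)$. The rows of $\mathbf W$ are sub-Gaussian and $C$ is well conditioned. By Theorem 5.39 of Vershynin (2012) and $p/n\to0$, the probability that $\|\widehat C-C\|$ exceeds a fixed positive number is eventually at most $2e^{-cn}$. Together with Lemma 2 and Markov's inequality, this gives $\mathbb P(\|\widehat\Gamma\|>\gamma)=o(p/n)$.

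On that event the loss is at most $4B^2$. Off it, $\|(I+\kappa\widehat\Gamma)^{-1}\|\le(1-\gamma)^{-1}$. The choice of $\kappa$ gives

$$(1-\kappa)^2\delta^2+\frac{(\kappa-\rho)^2p}{n\rho^2}=\frac pn\cdot\frac{(1-\rho)^2}{\rho^2+\omega}.$$

So by (7) and Lemmas 2 and 3, the risk is at most $(1-\gamma)^{-2}\Psi(n,\rho)+o(p/n)$.

Now let $\gamma\to0$ and $\rho\to\rho_V$. This is allowed because the bracket in (2) is at least $\sigma^2$ and is continuous in $\rho>0$, uniformly in $\omega$. □

## 4 Information in One Row

We now allow arbitrary encoders, and we drop the condition $\delta\to0$.

Say that a family has *fidelity at most $\rho$* if for each $\eta>0$ there is $c>0$ such that, for all large $p$,

$$\mathbb P\big(\|x-\widehat x(M)\|^2\le(1-\rho-\eta)p\big)\le e^{-cp}. \tag{9}$$

Here $x\sim N(0,I)$, and the bound must hold for every encoder in the family, every fixed value of the response and every reconstruction map $\widehat x$. It then holds for randomized $\widehat x$ too. Every family has fidelity at most 1.

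N.B. A bound on the mean reconstruction error would not be enough. The unordered pair $\{x,-x\}$ gives $x$ a conditional mean of zero, yet it reveals $xx^T$.

Let $u$ be uniform on $\{\pm p^{-1/2}\}^p$ and independent of $x\sim N(0,I)$. We use two laws, under both of which $M$ is produced from $(x,Y)$ by the encoder.

- Under $\mathbb P$, we have $Y=Bu^Tx+\epsilon$ with independent noise $\epsilon\sim N(0,\sigma^2)$.
- Under $\mathbb P_0$, the response $Y\sim N(0,s_0^2)$ is independent of $(x,u)$.

In both cases write $\epsilon=Y-Bu^Tx$, and let $\phi_s$ be the $N(0,s^2)$ density. Then $d\mathbb P/d\mathbb P_0=\phi_\sigma(\epsilon)/\phi_{s_0}(Y)$. The law of this ratio does not depend on $p$. It is therefore uniformly integrable, and $o_P$ and $O_P$ statements pass from $\mathbb P_0$ to $\mathbb P$.

For a fixed real $t$, define

$$G=\frac{\epsilon}{\sigma^2}+t\,u^Tx=\frac{tY}{B}+\Big(1-\frac{t\sigma^2}{B}\Big)\frac{\epsilon}{\sigma^2}. \tag{10}$$

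The vector $Gx$ will be the leading part of the score when $\beta^*$ and $\Sigma$ move together. We want to bound how much of it survives encoding.

Fix any sequence of encoders from a family of fidelity at most $\rho$. The first lemma removes large eigenvalues from the conditional covariance by revealing a little more about $x$. This device is known as pinning (Montanari 2008; Eldan 2020).

**Lemma 5.** *We can enlarge $M$ to a message $M^+$, by adding noisy copies of $x$, so that the following holds under $\mathbb P_0$. Let $\mu$ and $\Omega$ be the mean and covariance of $x$ given $M^+$. Let $z=x-\mu$, let $z'$ be a conditionally independent copy of $z$, and let $q=\min(\|\mu\|^2/p,\rho)$. Then*

$$\frac{\|\Omega\|}{p},\qquad \frac{z^Tz'}{p},\qquad \frac{\|\mu\|^2}{p}-q,\qquad \frac{\|z\|^2}{p}-(1-q)\qquad\text{are all }o_P(1). \tag{11}$$

*Proof.* Let $O_k=x/\sqrt p+\zeta_k$ with independent $\zeta_k\sim N(0,I)$. Let $\Omega_k$ be the covariance of $x$ given $(M,O_1,\dots,O_k)$, and put $b_k=\|\Omega_k\|/p$. The best linear use of $O_{k+1}$ lowers the conditional mean squared error by

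$$\operatorname{tr}\big[\Omega_k^2(pI+\Omega_k)^{-1}\big]\ge p\,\frac{b_k^2}{1+b_k}.$$

The expected reductions sum to at most $p$. So some $k<\lceil\sqrt p\rceil$ has $\mathbb E_0[b_k^2/(1+b_k)]\le p^{-1/2}$. Take $M^+=(M,O_1,\dots,O_k)$, which gives $\|\Omega\|=o_P(p)$.

Given $M^+$, the second moments of $\mu^Tz$ and $z^Tz'$ are at most $\|\Omega\|\|\mu\|^2$ and $\|\Omega\|\operatorname{tr}\Omega$. Both $\|\mu\|^2$ and $\operatorname{tr}\Omega$ have mean at most $p$, so both inner products are $o_P(p)$. Since $\|x\|^2/p\to1$ in probability,

$$\|z\|^2/p=1-\|\mu\|^2/p+o_P(1). \tag{12}$$

It remains to show that the added observations do not defeat (9). Let $\mathbb Q$ be the law in which $O_1,\dots,O_k$ are drawn from their conditional law given $M$, independently of $x$. Then

$$\mathrm{KL}(\mathbb P_0\|\mathbb Q)=I(x;O_1,\dots,O_k\mid M)\le I(x;O_1,\dots,O_k)\le k/2.$$

Under $\mathbb Q$, the vector $\mu$ is a randomized reconstruction from $M$. So the event $\|z\|^2\le(1-\rho-\eta)p$ has $\mathbb Q$-probability at most $e^{-cp}$. By data processing, its $\mathbb P_0$-probability is at most $(k/2+\log2)/(cp)$, which tends to zero. With (12) this gives $\|\mu\|^2/p\le\rho+o_P(1)$, and (11) follows. □

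The next lemma says that the unreconstructed part of the row acts on the response like Gaussian noise. It is a conditional form of the projection theorem of Diaconis and Freedman (1984); see also Reeves (2017).

**Lemma 6.** *Let $\pi(r)=\mathbb E_0[\phi_\sigma(r-Bu^Tz)\mid M^+,u]$ for $r\in\mathbb R$. Under $\mathbb P_0$,*

$$\|\pi-\phi_{s_q}\|_\infty+\|\pi'-\phi_{s_q}'\|_\infty=o_P(1). \tag{13}$$

*Also, $\mathbb E_0[e^{i\lambda u^T\mu}\mid M^+]=e^{-\lambda^2q/2}+o_P(1)$ for each real $\lambda$.*

*Proof.* Since $|\cos y-e^{-y^2/2}|\le y^4$, every fixed vector $a$ satisfies

$$\big|\mathbb E_ue^{i\lambda u^Ta}-e^{-\lambda^2\|a\|^2/(2p)}\big|\le\lambda^4p^{-2}\sum_ja_j^4. \tag{14}$$

The coordinates of $\mu$, $z$ and $z'$ have bounded fourth moments, and these vectors are independent of $u$. Taking $a=\mu$ proves the last claim.

Let $\chi(\lambda)=\mathbb E_0[e^{i\lambda u^Tz}\mid M^+,u]$, so that $|\chi(\lambda)|^2=\mathbb E_0[e^{i\lambda u^T(z-z')}\mid M^+,u]$. Expanding the square, and using (11) and (14) with $a=z$ and $a=z-z'$, we find

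$$\mathbb E_0\big|\chi(\lambda)-e^{-\lambda^2(1-q)/2}\big|^2\to0.$$

By Fourier inversion, the left side of (13) is at most

$$\int(1+|\lambda|)\,e^{-\sigma^2\lambda^2/2}\,\big|\chi(B\lambda)-e^{-B^2\lambda^2(1-q)/2}\big|\,d\lambda.$$

The mean of this integral tends to zero by dominated convergence. □

Put $\alpha_t=(1-t\sigma^2/B)^2$ and

$$f_t(\rho)=t^2\rho^2+\frac{\rho\,(1+t(1-\rho)B)^2}{s_\rho^2}
=\rho\left[\frac{(1+tB)^2}{s_0^2}+\alpha_t\Big(\frac1{s_\rho^2}-\frac1{s_0^2}\Big)\right]. \tag{15}$$

The two forms agree because $1+t(1-\rho)B=(1-t\sigma^2/B)+ts_\rho^2/B$.

**Lemma 7.** *Uniformly over a family of fidelity at most $\rho$,*

$$\mathbb E\big\|\mathbb E[Gx\mid M,u]\big\|^2\le p\,(f_t(\rho)+o(1)). \tag{16}$$

*Proof.* It suffices to treat an arbitrary sequence of encoders. By Jensen's inequality we may replace $M$ with $M^+$.

Let $m=u^T\mu$ and $r=Y-Bm$, so that $\epsilon=r-Bu^Tz$. The variable $r$ is tight and $s_q\in[\sigma,s_0]$, so Lemma 6 gives $1/\pi(r)=O_P(1)$. Since $Y$ is part of the message, Bayes' rule reads

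$$\mathbb E[\,\cdot\mid M^+,u]=\mathbb E_0[\,\cdot\;\phi_\sigma(\epsilon)\mid M^+,u]\,/\,\pi(r).$$

In particular, the conditional mean of $\epsilon/\sigma^2$ is $-\pi'(r)/\pi(r)$. By (10) and (13),

$$\mathbb E[G\mid M^+,u]=\bar G+o_P(1),\qquad \bar G=\frac{tY}{B}+\Big(1-\frac{t\sigma^2}{B}\Big)\frac r{s_q^2}.$$

We also have $|G|\phi_\sigma(\epsilon)\le K(1+|Y|)$. Testing against unit vectors gives

$$\big\|\mathbb E[Gz\mid M^+,u]\big\|\le K(1+|Y|)\,\|\Omega\|^{1/2}/\pi(r)=o_P(\sqrt p).$$

Writing $x=\mu+z$, we conclude that

$$p^{-1}\big\|\mathbb E[Gx\mid M^+,u]\big\|^2=q\bar G^2+o_P(1). \tag{17}$$

Under $\mathbb P$, the left side has second moment at most $\mathbb E[G^4\|x\|^4]/p^2=O(1)$. It is therefore enough to bound the mean of each subsequential limit law of $q\bar G^2$.

Pass to a subsequence along which $(q,Y)$ converges in law under $\mathbb P_0$. These two variables may be dependent, because the encoder sees $Y$. By Lemma 6, in the limit $m$ is $N(0,q)$ given $(q,Y)$.

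On the $\sigma$-field of $(M^+,u)$, the density of $\mathbb P$ with respect to $\mathbb P_0$ is $\pi(r)/\phi_{s_0}(Y)$, which is uniformly integrable. So the limit law under $\mathbb P$ is the one just described, reweighted by $\phi_{s_q}(Y-Bm)/\phi_{s_0}(Y)$.

This weight integrates to one against $m\sim N(0,q)$, so the law of $(q,Y)$ is unchanged. Gaussian conditioning shows that, given $(q,Y)$, the variable $r/s_q^2$ has mean $Y/s_0^2$ and variance $s_q^{-2}-s_0^{-2}$. Thus in the limit

$$\mathbb E[q\bar G^2\mid q,Y]=q\left[\frac{(1+tB)^2Y^2}{s_0^4}+\alpha_t\Big(\frac1{s_q^2}-\frac1{s_0^2}\Big)\right].$$

For every $Y$ this is nondecreasing in $q$. Using $q\le\rho$ and $\mathbb EY^2=s_0^2$ gives (16). □

## 5 Lower Bound

We turn Lemma 7 into a risk bound by the van Trees argument (Gill and Levit 1995). Barnes, Han and Özgür (2020) apply that argument to quantized samples. Perturbing $\beta^*$ and $\Sigma$ together is an idea used for random masks by Wang et al. (2019). Here the base direction $u$ is also hidden from the encoders, which keeps them from aiming at it.

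**Lemma 8.** *Let each row use an encoder from one of finitely many fixed families, and let the family of row $i$ have fidelity at most $\rho_i$. Fix $t$, and suppose that $\omega$ is bounded or $t=0$. There is a prior on $\Theta$, not depending on the encoders, under which every estimator satisfies*

$$\mathbb E\|\widehat\beta-\beta^*\|^2\ge\frac pn\left(\frac1n\sum_{i=1}^nf_t(\rho_i)+\omega t^2+o(1)\right)^{-1}. \tag{18}$$

*The $o(1)$ is uniform in the encoders, and $\omega t^2$ means zero when $t=0$.*

*Proof.* We may assume $\|\widehat\beta\|\le B$. Let $\gamma_v=(p/n)^{1/4}$ and $\gamma_a=\min\{\gamma_v,\ \delta/(1+2/\sqrt p)\}$. Draw $u$ as in Section 4. Given $u$, draw independent vectors $v,a\in u^\perp$ from the balls of radii $\gamma_v,\gamma_a$, with densities specified below. If $t=0$, take $a=0$. Set

$$\beta^*=(B-\gamma_v)u+v,\qquad \Sigma=I+\operatorname{offdiag}(au^T+ua^T). \tag{19}$$

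Eventually $\|\beta^*\|\le B$ and $\|\Sigma-I\|\le(1+2/\sqrt p)\|a\|\le\delta$, so the pair lies in $\Theta$.

On a ball of radius $\gamma$ in dimension $d=p-1$, use the density proportional to $(1-\|\cdot\|^2/\gamma^2)^k$ with $k=\lceil\sqrt p\rceil$. A beta integral shows that its score has mean square

$$\frac{d(d+2k)k}{(k-1)\gamma^2}=(1+o(1))\frac{p^2}{\gamma^2}.$$

Let $e_1,\dots,e_d$ be an orthonormal basis of $u^\perp$, and differentiate with respect to $(v,a)$ in the directions $(e_j,te_j)$. With $\tilde x=\Sigma^{-1}x$, the score of one complete observation is the projection onto $u^\perp$ of

$$\dot\ell=\frac{(Y-x^T\beta^*)\,x}{\sigma^2}+t\,(J-\mathbb EJ),\qquad J=(u^T\tilde x)\,\tilde x-u\circ\tilde x\circ\tilde x.$$

Let $\dot\ell_0$ be the score of the prior in the same directions. Integration by parts gives

$$d=\sum_{j=1}^d\mathbb E\Big[e_j^T(\widehat\beta-\beta^*)\;e_j^T\Big(\dot\ell_0+\sum_{i=1}^n\dot\ell_i\Big)\Big].$$

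The error is a function of the messages and $(u,v,a)$. We may therefore replace $\dot\ell_i$ with $\mathbb E[\dot\ell_i\mid M_i,u,v,a]$. Given $(u,v,a)$, these vectors are independent and centered. Cauchy–Schwarz now gives

$$d^2\le\mathbb E\|\widehat\beta-\beta^*\|^2\left(\sum_{i=1}^n\mathbb E\big\|\mathbb E[\dot\ell_i\mid M_i,u,v,a]\big\|^2+np\,(\omega t^2+o(1))\right). \tag{20}$$

It remains to compare each summand with (16). Fix $(u,v,a)$, and view $G$ as the function of $(x,Y)$ given by (10), with $\epsilon=Y-Bu^Tx$. Both $\|\beta^*-Bu\|$ and $\|\Sigma-I\|_F$ are $O(\gamma_v)$. Gaussian moment bounds therefore give

$$\mathbb E\|\dot\ell-Gx\|^2=O(\gamma_v^2p+1)=o(p).$$

By Pinsker's inequality, the law of $(x,Y,M)$ is within $O(\gamma_v)$ in total variation of the law $\mathbb P(\cdot\mid u)$ of Section 4.

Under both laws, $F=Gx/\sqrt p$ has a bounded fourth moment. Replacing it with $F_L=F\,\mathbf 1\{\|F\|\le L\}$ changes its conditional mean by $O(1/L)$ in $L^2$. For the truncated vector,

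$$\mathbb E\big\|\mathbb E[F_L\mid M]\big\|^2=\sup_{\|h\|\le L}\mathbb E\big[2h(M)^TF_L-\|h(M)\|^2\big],$$

so changing the law changes this quantity by $O(L^2\gamma_v)$. Take $L=\gamma_v^{-1/4}$ and average over $(u,v,a)$. By Lemma 7, the $i$th summand in (20) is at most $p(f_t(\rho_i)+o(1))$. □

**Theorem 9.** *If $\mathcal E$ has fidelity at most $\rho\in(0,1]$, then for any sequence $\delta\in[0,1)$,*

$$\mathcal R(\mathcal E)\ge(1-o(1))\,\Psi(n,\rho).$$

*Proof.* Passing to subsequences, we may assume that $\omega$ converges in $[0,\infty]$. Condition on the choice of encoders and apply Lemma 8. The first form of (15) is a quadratic in $t$, and

$$\min_t\,\{f_t(\rho)+\omega t^2\}=\left(\frac{s_\rho^2}{\rho}+\frac{(1-\rho)^2B^2}{\rho^2+\omega}\right)^{-1}. \tag{21}$$

The minimizer is

$$t=-\frac{\rho(1-\rho)B}{(\rho^2+\omega)s_\rho^2+\rho(1-\rho)^2B^2}\in[-1/B,\,0]. \tag{22}$$

Use its value at the limit of $\omega$, which is zero if that limit is infinite. □

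## 6 Now with the Best Encoder

Two things remain. We must compute the fidelity of each family, and show that each budget can imitate a scalar channel of nearly that fidelity.

**Lemma 10.** *Each family in the table of Section 1 has fidelity at most the listed $\rho$.*

*Proof.* Fix the response. In the first three cases we may also fix the encoder's randomness.

*Linear measurements.* We may assume that there are $k=\lfloor\theta p\rfloor$ measurements and that they are orthonormal. By induction, given the answers, the projection of $x$ onto the unmeasured subspace is standard Gaussian. So $\|x-\widehat x\|^2$ stochastically dominates $\chi^2_{p-k}$, and (9) follows.

*Bits.* A ball of squared radius $dp$ has volume at most $(2\pi ed)^{p/2}$. Bounding the Gaussian density on $\{\|x\|^2\ge(1-\eta')p\}$ gives

$$\mathbb P(\|x-\widehat x\|^2\le dp)\le\mathbb P(\|x\|^2<(1-\eta')p)+(4^Rde^{\eta'})^{p/2}.$$

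For $d<4^{-R}$ and small $\eta'$, both terms are exponentially small.

*Sparsifiers.* We use a change of measure in the style of Tyagi and Watanabe (2020). If (9) fails, there is $d<1-\rho_*(\theta)$ such that, along a subsequence, some event $\{\|x-\widehat x\|^2\le dp\}$ has probability $e^{-o(p)}$. Work under the law of $x$ conditioned on this event. Its relative entropy from $N(0,I)$ is $o(p)$.

Let $Z\in\{0,1\}^p$ be the mask, and put $U_j=(1-Z_j)\widehat x_j$. Write $\mathcal K(\cdot\mid\cdot)$ for the expected relative entropy of a conditional law from the standard Gaussian of the same dimension. Then

$$o(p)+\sum_jH(Z_j)\ \ge\ \mathcal K(x\mid Z)\ =\ \mathcal K(x_Z\mid Z)+\mathcal K(x_{Z^c}\mid Z,x_Z)\ \ge\ \sum_j\mathcal K(x_j\mid Z_j,U_j). \tag{23}$$

The first step uses $I(x;Z)\le H(Z)$. The last uses superadditivity of relative entropy against a product measure, followed by convexity. Convexity applies because $U_j=0$ on the mask, while off the mask $U_j$ is a function of $(Z,x_Z)$.

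Let $(X,S,U)$ be $(x_j,Z_j,U_j)$ at a uniformly random index $j$. By (23), convexity of $\mathcal K$ and concavity of $H$,

$$\mathcal K(X\mid S,U)\le H(S)+o(1),\qquad \mathbb ES\le\theta,\qquad \mathbb E[(1-S)(X-U)^2]\le d.$$

The law of $X$ has relative entropy $o(1)$ from $N(0,1)$, so these triples are tight. Relative entropy and the distortion are lower semicontinuous under weak convergence. Any limit point thus has $X\sim N(0,1)$, is feasible in (3), and has distortion at most $d$. This contradicts the choice of $d$.

*Scalar channels.* The entries are independent given the message. Hence $\mathbb Ee^{-\lambda\|x-\widehat x\|^2}\le k(\lambda)^p$ for $\lambda>0$, where

$$k(\lambda)=\mathbb E\sup_b\mathbb E\big[e^{-\lambda(X-b)^2}\mid V\big].$$

If $\lambda\to0$ and $b\to b_0\in[-\infty,\infty]$, then $(1-e^{-\lambda(X-b)^2})/\lambda\to(X-b_0)^2$. Two applications of Fatou's lemma give

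$$\liminf_{\lambda\to0}\,(1-k(\lambda))/\lambda\ge\mathbb E\operatorname{Var}(X\mid V)=1-\rho_V.$$

Markov's inequality with a small fixed $\lambda$ proves (9). □

For the reverse direction we use likelihood encoding and soft covering (see eg Cuff 2013). A sparsifier can use its freedom in choosing the mask to describe the entries that it discards. That a sampling pattern can itself carry information is also central to Boda and Narayan (2017).

**Lemma 11.** *Suppose $\delta\to0$ and $\log n=o(p)$. Let $\mathcal E$ be $\mathcal L_\theta$, $\mathcal S_\theta$ or $\mathcal B_R$, with $\rho$ as in the table. For every $\eta>0$ there is a scalar channel with $\rho_V\ge\rho-\eta$ and $\mathcal R(\mathcal E)\le\mathcal R(\mathcal V)+o(p/n)$.*

*Proof.* It is enough to simulate the channel on one row, without looking at $Y$, with a conditional total variation error $e(x)\in[0,1]$ whose mean under $N(0,I)$ is at most $e^{-cp}$. Indeed, the density of $N(0,\Sigma)$ with respect to $N(0,I)$ has second moment

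$$\det(I-\Gamma^2)^{-1/2}\le(1-\delta^2)^{-p/2}=e^{o(p)}.$$

By Cauchy–Schwarz the mean error stays exponentially small throughout $\Theta$. Simulating all rows independently then changes the risk by at most $4B^2ne^{-cp}=o(p/n)$.

For $\mathcal L_\theta$, read a Bernoulli mask of density slightly below $\theta$, and read nothing if it exceeds the budget.

In the other two cases we simulate a channel $X\mapsto A$ with finitely many outputs. We use a shared codebook of independent words $A(m)$, with weights $w_m$.

- For $\mathcal B_R$, add Gaussian noise to $X$ so that the mutual information is slightly below $R\log2$, and quantize finely to get $A$. Take $V=A$. Use $\lfloor2^{Rp}\rfloor$ words of equal weight, with letters drawn independently from the law of $A$.
- For $\mathcal S_\theta$, start from a nearly optimal law in (3). With small probability, replace $(S,U)$ by $(S',0)$, where $S'\sim\mathrm{Ber}(\theta/2)$ is independent of $X$. By convexity of mutual information in the channel and concavity of entropy, both constraints become strict. Round $U$ to finitely many values, and take $A=(S,U)$ and $V=(S,U,SX)$. Index the words by masks $m\in\{0,1\}^p$, with $w_m=\prod_j\mathbb P(S=m_j)$. The $j$th letter of $A(m)$ is $(m_j,U_j)$, with $U_j$ drawn independently from the law of $U$ given $S=m_j$.

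In both cases $\rho_V\ge\rho-\eta$ can be arranged, and the $w$-mixture of the laws of the words is the product law of $A$. Put

$$L_m=w_m\prod_{j=1}^p\frac{\mathbb P(A=A(m)_j\mid X=x_j)}{\mathbb P(A=A(m)_j)},\qquad \Lambda=\sum_mL_m.$$

The encoder picks $m$ with probability $L_m/\Lambda$, and picks arbitrarily if $\Lambda=0$. In the sparsifier case it keeps the entries in the mask $m$. The estimator reads off $m$ and looks up $A(m)$.

Averaged over the codebook, the unnormalized weights $L_m$ reproduce the desired channel exactly. So the error given $x$ is at most $\mathbb E[|\Lambda-1|\mid x]$.

Given $x$, the $L_m$ are independent and their means sum to one. Split the sum at a level $\tau$. The small terms contribute variance at most $\tau$, so

$$\mathbb E|\Lambda-1|\le\sqrt\tau+2\,\mathbb E\sum_mL_m\mathbf 1\{L_m>\tau\}.$$

For $x\sim N(0,I)$, the last expectation is the probability that a sum of $p$ iid variables exceeds $\log\tau+O(1)$. These variables are bounded above. Their mean is $I(X;A)-R\log2$ in the first case and $I(X;A)-H(S)$ in the second, and both are negative. With $\tau=e^{-cp}$ for small $c$, Chernoff's bound makes the error exponentially small.

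Finally, the sparsifier keeps nothing if its mask exceeds the budget. This has exponentially small probability because $\mathbb ES<\theta$. □

### 6.1 Final Result

**Theorem 12.** *Consider the Gaussian model (1) with $\sigma,B>0$ and the budget or channel fixed. Suppose $p\to\infty$, $n/p\to\infty$, $\delta\to0$ and $\log n=o(p)$. Then*

$$\mathcal R(\mathcal E)=(1+o(1))\left[\frac pn\cdot\frac{\sigma^2+(1-\rho)B^2}{\rho}+\frac{(1-\rho)^2B^2\delta^2}{1+n\rho^2\delta^2/p}\right], \tag{24}$$

*where $\rho=\theta$ for $\mathcal L_\theta$, $\rho=\rho_*(\theta)$ for $\mathcal S_\theta$, $\rho=1-4^{-R}$ for $\mathcal B_R$, and $\rho=\rho_V>0$ for a scalar channel.*

*Proof.* The lower bound is Theorem 9 with Lemma 10. The upper bound is Theorem 4 with Lemma 11, letting $\eta\to0$. □

The two ends of (24) are

$$\frac pn\left(\frac{\sigma^2}{\rho}+\frac{(1-\rho)B^2}{\rho}\right)\ \text{ if }\delta^2\ll\frac pn,\qquad\quad \frac pn\left(\frac{\sigma^2}{\rho}+\frac{(1-\rho)B^2}{\rho^2}\right)\ \text{ if }\delta^2\gg\frac pn. \tag{25}$$

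Random zeroing has $\rho_V=\theta$. So in this regime no adaptive linear sketch with $\theta p$ measurements per row improves on the sparsifier of [S], even in the leading constant.

N.B. The families $\mathcal L_\theta$ and $\mathcal B_R$ are invariant under invertible linear maps. For them, (24) also holds when the covariance is $\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2}$ for any known $\Sigma_0\succ0$, provided that signal and error are measured in the norm $\|\Sigma_0^{1/2}\cdot\|$.

Sparsifiers that look at the values do better than random zeroing. *Magnitude pruning* is the channel $V=X\mathbf 1\{|X|>a\}$, where $\mathbb P(|X|>a)=\theta$. Its value of $\rho_V$ is $\rho_{\rm mag}(\theta)=\theta+2a\phi_1(a)$.

**Corollary 13.** *As $\theta\to0$, we have $\rho_*(\theta)\sim\rho_{\rm mag}(\theta)\sim2\theta\log(1/\theta)$. Hence, under the assumptions of Theorem 12, the ratio of the minimax risk of pruning to $\mathcal R(\mathcal S_\theta)$ tends to one when $p\to\infty$ and then $\theta\to0$. At $\theta=1/2$ its limit inferior is greater than one.*

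*Proof.* We have $\rho_{\rm mag}\ge\theta a^2\sim2\theta\log(1/\theta)$. Pruning with $U=0$ is feasible in (3), so $\rho_*\ge\rho_{\rm mag}$.

For the other direction, take a feasible law with $\theta\le1/2$. Its value is $\mathbb E[SX^2+(1-S)(2UX-U^2)]$. Fix $\lambda\in(0,1/2)$. For standard Gaussian $X$ and any real $b$,

$$\mathbb Ee^{\lambda X^2}=(1-2\lambda)^{-1/2},\qquad \mathbb Ee^{\lambda(2bX-b^2)}\le1.$$

The Donsker–Varadhan inequality, applied given $(S,U)$, together with $I(X;S,U)\le H(S)$, therefore yields

$$\lambda\rho_*(\theta)\le H(\mathrm{Ber}(\theta))+\frac\theta2\log\frac1{1-2\lambda}.$$

Let $\theta\to0$ and then $\lambda\to1/2$. The claim about the risks follows from (24).

At $\theta=1/2$, let $S$ be a fair coin independent of $X$. Put $U=0$ when $S=1$. When $S=0$, let $U$ be the Gaussian reconstruction of $X$ with mean squared error $1/16$, which carries information $\log4$. Then $I(X;S,U)=\log2=H(S)$, so $\rho_*(1/2)\ge31/32$. On the other hand $\rho_{\rm mag}(1/2)<0.93$. □

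For example, at $\theta=0.1$ we have $\rho_{\rm mag}\approx0.44$. If $B=\sigma$ and $\delta^2\gg p/n$, pruning multiplies the full-data risk by about 5.2, while random zeroing multiplies it by 100. Keeping a random tenth of the rows multiplies it by 10.

## 7 Now with Unequal Rows

So far all rows had the same budget. We can also constrain only the average, which allows some rows to be dropped. The individual budgets may be random, but they are assigned independently of the data.

**Theorem 14.** *Make the assumptions of Theorem 12.*

*(a) With an average of at most $\theta p$ linear measurements per row, the minimax risk is $(1+o(1))\,\sigma^2p/(n\theta)$.*

*(b) With an average of at most $Rp$ bits per row, the minimax risk is*

$$(1+o(1))\min_{R'\ge R}\Psi\big(nR/R',\ 1-4^{-R'}\big). \tag{26}$$

*Proof.* For the upper bounds, apply Theorem 12 to $\lfloor n\theta\rfloor$ complete rows, or to $\lfloor nR/R'\rfloor$ rows with $R'$ bits per entry. The minimizing $R'$ stays bounded, since the expression in (26) is at least $\sigma^2pR'/(nR)$.

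For the lower bounds, round the fidelity of each row up to a fine finite grid, apply Lemmas 8 and 10, and let the mesh tend to zero. Part (a) follows by taking $t=0$, because $f_0(\rho)\le\rho/\sigma^2$.

For part (b), pass to a subsequence and replace $\omega$ by its limit. By (21), the expression minimized in (26) is $(p/n)/\Phi(R')$, where

$$\Phi(R')=\min_t\Big\{\frac R{R'}f_t(1-4^{-R'})+\omega t^2\Big\}.$$

Let $R_0$ maximize $\Phi$ on $[R,\infty)$, let $t$ be the minimizer at $R_0$, and put $h(R')=f_t(1-4^{-R'})$. By Lemma 8 it suffices to show that the row budgets $R_i$ satisfy

$$\frac1n\sum_ih(R_i)\le\frac R{R_0}h(R_0). \tag{27}$$

The function $Rh(R')/R'+\omega t^2$ lies above the smooth function $\Phi$ and touches it at $R_0$. So the derivative of $h(R')/R'$ at $R_0$ is at most zero, and it equals zero if $R_0>R$. Let $\tau$ be the tangent line to $h$ at $R_0$. It follows that $\tau(0)\ge0$ and $\tau(R)=Rh(R_0)/R_0$. Also $\tau$ is nondecreasing, because $h$ is. Thus (27) will follow from $h\le\tau$.

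Put $d=4^{-R'}$. By (15),

$$\frac{h'(R')}{\log4}=\frac{\alpha_ts_0^2\,d}{(\sigma^2+dB^2)^2}-\alpha'd,\qquad \alpha'=\frac{\alpha_t-(1+tB)^2}{s_0^2}.$$

Here $\alpha'\ge0$, since $t\in[-1/B,0]$ by (22). The derivative of the right side with respect to $d$ is

$$\frac{\alpha_ts_0^2(\sigma^2-dB^2)}{(\sigma^2+dB^2)^3}-\alpha'.$$

The fraction decreases in $d$ until it reaches zero, and is negative afterwards. So this derivative changes sign at most once, from positive to negative. Hence $h$ is strictly convex on some initial interval $[0,R_1]$, possibly trivial, and concave beyond it.

If $R_0\le R_1$, strict convexity would give $\tau(0)<h(0)=0$. So $R_0>R_1$, and $h\le\tau$ on $[R_1,\infty)$ by concavity. On $[0,R_1]$ the inequality holds at both endpoints, and hence throughout by convexity. □

When $\delta^2\gg p/n$, part (b) gives a best precision $R^*$, which minimizes $R'(\sigma^2/\rho+(1-\rho)B^2/\rho^2)$ with $\rho=1-4^{-R'}$. Below that budget it is optimal to drop rows and encode the rest at precision $R^*$. For $B=\sigma$ we get $R^*\approx0.906$ bits per entry. The same threshold appears in the work of Ordentlich and Polyanskiy (2024) on quantized matrix multiplication.

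N.B. Our results keep the budget per entry fixed, so they do not cover $\theta$ decaying polynomially in $p$. For fixed $\delta>0$ the lower bound still holds, but we do not claim that its constant is sharp. The estimator (6) needs only a Gram matrix and one linear solve, whereas the codebooks of Lemma 11 have exponential size.

## References

[S] The untitled note on least squares and ridge regression with a randomly sparsified design that prompted this paper.

Barnes, Han and Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.

Boda and Narayan (2017). Sampling rate distortion. *IEEE Trans. Inf. Theory* 63.

Chen, Dafnis and Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.

Cuff (2013). Distributed channel synthesis. *IEEE Trans. Inf. Theory* 59.

Diaconis and Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.

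Dirksen, Maly and Rauhut (2022). Covariance estimation under one-bit quantization. *Ann. Statist.* 50.

Duchi, Jordan, Wainwright and Zhang (2014). Optimality guarantees for distributed statistical estimation. arXiv:1405.0782.

Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.

Gill and Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hazan and Koren (2012). Linear regression with limited observation. arXiv:1206.4678.

Kipnis and Reeves (2021). Gaussian approximation of quantization error for estimation from compressed data. *IEEE Trans. Inf. Theory* 67.

Loh and Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40.

Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

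Ordentlich and Polyanskiy (2024). Optimal quantization for matrix multiplication. arXiv:2410.13780.

Reeves (2017). Conditional central limit theorems for Gaussian projections. *ISIT*.

Risebrow and Berrett (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Tyagi and Watanabe (2020). Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory* 66.

Verchand and Montanari (2024). High-dimensional logistic regression with missing data: imputation, regularization, and universality. arXiv:2410.01093.

Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Wang, Wang, Balakrishnan and Singh (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *J. Multivariate Anal.* 174.

Zhu and Lafferty (2014). Quantized estimation of Gaussian sequence models in Euclidean balls. *NeurIPS*.
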